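# Guarded Truth: A Decidable Temporal Logic That Evaluates Its Own Sentences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct GT (Guarded Truth), a two-valued temporal logic whose streams carry its own sentences. It has quantifiers over these sentences, its own validity predicate, and its own truth predicate. The truth predicate applies to every sentence, including those that contain it, and is guarded: it reports truth in the run as it stood at an earlier step. As in Asor's Guarded Successor, constraints have bounded lookback and see sentences only up to equivalence. We prove that the circular semantics has exactly one solution with an atomless algebra of sentences, that validity is decidable, and that realizability is 3EXPTIME-complete.

We then allow a specification, though not the sentences on its streams, to say that a sentence is true of the entire infinite run. It can thus require a program to obey infinitely many updates that are unknown at design time, may contain liveness conditions, and may constrain later updates. Realizability remains decidable, and the winner has a computable strategy. Throughout, each player has infinitely many streams and uses finitely many at each step.

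## 1 Introduction

A program that accepts updates must both inspect them and obey them. Asor's Guarded Successor (GS) [2] shows how to specify the inspection. Sentences up to equivalence form an atomless Boolean algebra (BA), and a temporal logic over this algebra is decidable. So a program can receive sentences of its own language and test them for consistency and entailment.

Obedience is beyond GS, because nothing in it connects a sentence on a stream to what happens in the run. A specification can say that an update is accepted, but not that it is then satisfied. Saying so takes a truth predicate, which threatens both consistency and decidability. We show that both can be kept.

1. There is a decidable logic, closed under negation, with quantifiers over its own sentences, its own validity predicate, and its own truth predicate for earlier stages of the run (Theorem 13).
2. Its realizability problem is decidable. This remains so when the specification may also ask whether sentences on the streams are true of the whole infinite run (Theorem 19).
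3. Without this last extension, realizability is 3EXPTIME-complete (Theorem 21).

Short proofs are given in place, and the others in the appendix.

### 1.1 Truth

We keep the two restrictions that make GS work. Formulas have no access to the syntax of their data, and a first-order constraint sees only a bounded window of time. We add a predicate $T_1(x)$, which says that the run up to the previous step satisfies the sentence $x$. A liar sentence sent on a stream then oscillates harmlessly.

The delay comes from the revision theory of Gupta and Herzberger [13, 14], and is akin to guarded recursion [16]. Other languages obtain a truth predicate by giving up closure under negation [5], or by keeping the predicate out of quotations [9]. Our concern is to combine an untyped predicate with validity, quantification and decidability.

The delay does not remove every circle. The formula $x=0$ asks whether $x$ has no model, and the models of $x$ depend on the answers to such questions. In [2] this is settled by induction on the nesting of quotations. Here the quotation-free formula $T_1(x)$ already evaluates sentences of every depth, so the existence of the semantics needs a proof.

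### 1.2 Updates

Let $H(x)$ say that the whole run satisfies $x$, and let $u$ be the stream of installed updates. Obedience is the single clause "always $H(u)$". Each update is an arbitrary sentence of GT. In particular it may speak of $u$, and so change the rules for installing later updates.

In live synthesis [11], the old specification and the update are both given to the algorithm. Attie [3] synthesizes concurrent programs to which specifications from a designated set are added at run time. We know of no earlier realizability algorithm in which the updates range over the whole logic and are chosen by the players during the run.

When data are only compared, realizability can be reduced to a finite game on their types, as in [4] and implicitly in [2]. Types do not suffice here. Two sentences of the same type can impose unrelated obligations, and these accumulate without bound.

Our main tool is that *the author of a sentence can keep control of its truth value*. Within any prescribed type there are sentences whose truth their author can decide afterwards, subject only to their Boolean relations with older sentences. Evaluating the sentences then amounts to a second game, the *replay*, in which the players assign truth values in the order of writing. The replay has bounded width, so automata can solve it. The sentences used for infinite runs resemble prophecy variables [1], especially the $\omega$-regular prophecies used for hyperproperties [20].

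## 2 The Theory of Atomless Boolean Algebras with Ultrafilters

All BAs are nontrivial. Let $W$ be a finite set of names and $b=(b_w)_{w\in W}$ a tuple in a BA. For $a\in2^W$, the *minterm* $b^a$ is the intersection of the $b_w$ with $a(w)=1$ and the complements $b_w'$ with $a(w)=0$.

**Definition 1.** A *diagram* over $W$ is a tuple $(A;p_1,\dots,p_l)$ with $\emptyset\ne A\subseteq2^W$ and *marked points* $p_j\in A$. The diagram of $b$ with respect to ultrafilters $\mathcal U_1,\dots,\mathcal U_l$ is given by $A=\{a:b^a\neq0\}$ and $b^{p_j}\in\mathcal U_j$. A diagram over a larger set *extends* $(A;p_1,\dots,p_l)$ if restricting all its assignments to $W$ gives exactly this diagram.

The next two statements are the standard quantifier elimination for atomless BAs, with ultrafilters carried along.

**Lemma 2.** *In an atomless BA with distinct ultrafilters $\mathcal U_1,\dots,\mathcal U_l$, every extension of the diagram of $b$ is the diagram of a tuple extending $b$.*

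*Proof.* Let $(\tilde A;\tilde p_1,\dots,\tilde p_l)$ be the extension, and fix $a\in A$. For those $j$ with $p_j=a$, choose pairwise disjoint $e_j\in\mathcal U_j$ below $b^a$. Split each $e_j$ into two nonzero parts and keep only the part in $\mathcal U_j$. What remains of $b^a$ is now nonzero. Partition it into nonzero pieces, one for each $\tilde a\in\tilde A$ extending $a$, and add $e_j$ to the piece of $\tilde p_j$. Having done so for all $a$, assign to a new name $w$ the union of the pieces with $\tilde a(w)=1$. ∎

A first-order formula with free variables in $W$ can be evaluated on a diagram. For a Boolean term $f$, let $f=0$ hold if $f(a)=0$ for all $a\in A$, and let $f\in\mathcal U_j$ hold if $f(p_j)=1$. Let $\exists z.\alpha$ hold if $\alpha$ holds on some extension to $W\cup\{z\}$.

**Corollary 3.** *In an atomless BA with distinct ultrafilters, a formula holds of a tuple iff it holds on its diagram. Its value on a diagram depends only on the names and marked points it mentions, and is computable in time doubly exponential in $|W|$, $l$ and the length of the formula.*

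*Proof.* The first claim is an induction using Lemma 2. The second follows because, by that lemma, every diagram is the diagram of such a tuple. For the third, tabulate each subformula on all diagrams. ∎

## 3 GT: Guarded Truth

### 3.1 Syntax and Semantics

Fix countably infinite sets of *input streams* and *output streams*.

**Definition 4.** Terms $t$, first-order formulas $\alpha$ and *sentences* $\phi$ are given by

$$
\begin{aligned}
t&:=z\mid s[j]\mid\{\phi\}\mid0\mid t\cap t\mid t'\\
\alpha&:=t=0\mid T_j(t)\mid\neg\alpha\mid\alpha\wedge\alpha\mid\exists z.\alpha\\
\phi&:=\bot\mid\alpha\mid\neg\phi\mid\phi\wedge\phi\mid\mathsf X\phi\mid\phi\,\mathsf U\,\phi
\end{aligned}
$$

Here $z$ is a variable and $s$ a stream. Indices are written in unary, with $j\ge0$ in $s[j]$ and $j\geq1$ in $T_j$. In the last line $\alpha$ has no free variables and is called a *constraint*. So quantifiers reach neither into braces nor across temporal operators.

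We use the usual abbreviations, including $\mathsf F$ (eventually) and $\mathsf G$ (always), and write $\mathrm{on}(s)$ for $s[0]\ne0$. A formula $\alpha$ of lookback $k$ in [2] corresponds to $\mathsf X^k\mathsf G\alpha$. Our sentences describe runs, whereas those of [2] describe functions from inputs to outputs.

A *valuation* assigns a sentence to every stream, and $\bot$ to all but finitely many. A *run* $\rho=\rho_0\rho_1\cdots$ is a nonempty finite or infinite sequence of valuations. We write $\rho_{\le n}$ for $\rho_0\cdots\rho_n$.

**Definition 5.** Let $N$ be any set of sentences, a candidate for the set of contradictions. Satisfaction relative to $N$ is defined as follows.

Variables range over all sentences, and the value of a term at time $n$ is a sentence. The value of $s[j]$ is $\rho_{n-j}(s)$, or $\bot$ if $n<j$. The value of $\{\phi\}$ is $\phi$. The symbols $0,\cap,{}'$ act as $\bot,\wedge,\neg$. At time $n$:

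- $t=0$ holds iff the value of $t$ belongs to $N$;
- $T_j(t)$ holds iff $n\ge j$ and the run $\rho_{\le n-j}$ satisfies the value of $t$.

The temporal operators have their usual meaning, with $\mathsf X\phi$ false at the last position of a finite run. A run *satisfies* $\phi$, written $\rho\models\phi$, if $\phi$ holds at time $0$.

This is a valid recursion for every $N$, since $T_j$ refers only to shorter runs.

**Remark 6.** The guard $j\ge1$ is necessary. A run of length one with $\rho_0(x)=\neg T_0(x[0])$ would satisfy this sentence iff it did not. This is a contingent liar of the kind studied by Prior [18].

**Definition 7.** $N$ is *correct* if it is exactly the set of sentences that no run satisfies relative to $N$. Its *Lindenbaum–Tarski algebra* (LTA) is then the BA of definable sets of runs. $N$ is *admissible* if:

- **(A1)** $N$ is the preimage of $0$ under a map from the sentences onto an atomless BA $\mathcal B$ that preserves $\bot,\wedge,\neg$;
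- **(A2)** for all $\phi\notin N$ and all $n$, we have $\phi\wedge\neg\mathsf X^n\mathrm{on}(q)\notin N$ for all but finitely many streams $q$;
- **(A3)** no run satisfies a member of $N$.

A correct set with an atomless LTA is admissible. For (A2), take a run satisfying $\phi$ and recall that its valuations are almost everywhere $\bot$.

### 3.2 Runs and Diagrams

Until Section 3.4, fix an admissible $N$. By (A3), the sentences satisfied by a run $\rho$ determine an ultrafilter $\mathcal U(\rho)$ of $\mathcal B$. Runs of different lengths give different ultrafilters, since they disagree on some $\mathsf X^n\top$.

**Definition 8.** Let $Q$ be a finite set of sentences, $\Sigma$ a finite set of streams, and $k\ge1$. The triple $(Q,\Sigma,k)$ *covers* a formula if all sentences quoted in it, at any depth, lie in $Q$, all its streams lie in $\Sigma$, and all its indices are at most $k$. It is a *vocabulary* if it covers every member of $Q$. Its *names* are

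$$W=Q\cup\{s[j]:s\in\Sigma,\ 0\le j\le k\},$$

where $\psi\in Q$ stands for $\{\psi\}$. Let $W^0$ consist of the names not of the form $s[0]$. Let $W^1$ consist of $W^0$ and the names $s[0]$ with $s\in\Sigma$ an input.

Fix a vocabulary. Its diagrams have at most $k$ marked points, so they form a finite alphabet. The *word* of a run is $\mathbf D(\rho)=D_0D_1\cdots$, where $D_n$ is the diagram of the values of the names at time $n$ with respect to

$$\mathcal U(\rho_{\le n-1}),\dots,\mathcal U(\rho_{\le n-l}),\qquad l=\min(n,k).$$

We write $A_n$ for the set of assignments of $D_n$.

A covered sentence can be evaluated on any word $\mathbf D$ of diagrams, reading $T_j$ at the $j$th marked point and as false if there is none. By Corollary 3, $\rho\models\phi$ iff $\mathbf D(\rho)\models\phi$. Let $c(\mathbf D)\in2^Q$ list the truth values of the members of $Q$ on $\mathbf D$, and put $c_n=c(D_0\cdots D_n)$.

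Let $A_Q\subseteq2^Q$ consist of the assignments whose minterms are not in $N$. Extending these by zeros gives a diagram $E_0$ over $W^0$, with no marked points.

For $a\in2^W$, let $\mathrm{sh}(a)\in2^{W^0}$ agree with $a$ on $Q$ and give $s[j+1]$ the value $a(s[j])$. For $D=(A;p_1,\dots,p_l)$ and $p\in A$, put

$$\mathrm{sh}(D,p)=(\mathrm{sh}(A);\mathrm{sh}(p),\mathrm{sh}(p_1),\dots,\mathrm{sh}(p_l)),$$

keeping only the first $k$ marked points.

**Definition 9.** A word is *coherent* if $D_0$ extends $E_0$, and each later letter $D_{n+1}$ extends $\mathrm{sh}(D_n,p)$ for some $p\in A_n$ with $p|_Q=c_n$.

The word of a run is coherent. Indeed, if $p$ lists the truth values in $\rho_{\le n}$ of the values of the names at time $n$, then $p\in A_n$, $p|_Q=c_n$, and

$$\text{the diagram of }W^0\text{ at time }n+1\text{ is }\mathrm{sh}(D_n,p).\tag{1}$$

The converse is harder. A sentence written once may stay on a stream forever, and the word prescribes its truth value at every later step.

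### 3.3 Replays

Runs are produced in rounds by two players, who see all earlier moves. In each round the *environment* assigns the input streams, and then the *system* assigns the output streams.

**Definition 10.** A *replay* of a coherent word from $c\in A_Q$ has one round for each letter. Round $n$ begins at an assignment $a_n^0\in 2^{W^0}$. This is $c$ extended by zeros if $n=0$, and $\mathrm{sh}(a_{n-1})$ otherwise. The environment extends it to some $a^1_n\in A_n|_{W^1}$, and the system extends that to some $a_n\in A_n$. A *position* records the start and the moves made so far.

By coherence a legal move always exists. The $Q$-part of the assignments never changes.

Every run $\rho$ has a *true replay*, in which $a_n$ lists the truth values, in all of $\rho$, of the values of the names at time $n$. By (A3) it is a replay of $\mathbf D(\rho)$, starting from $c(\mathbf D(\rho))$. The point $p$ in (1) is the last move of the true replay of $\rho_{\le n}$.

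A *regular plan* for a player is a partial map $\mathbf D\mapsto\tau_{\mathbf D}$ from infinite coherent words to replay strategies of that player, such that for every position $u$ and move $a$ the set

$$L_{u,a}=\{\mathbf D:\tau_{\mathbf D}(u)\text{ is defined and equals }a\}$$

is $\omega$-regular.

**Theorem 11 (Steering).** *Let either player fix a regular plan, possibly the empty one. Whatever the opponent does, this player can achieve all of the following together.*

1. *In each round it chooses any extension of the current diagram to its own names (from $W^0$ to $W^1$, or from $W^1$ to $W$). The sentences it writes have that diagram.*
2. *In each round $n$ it also chooses, for every $D$ over $W$ extending the chosen diagram, a strategy $\tau_D$ for replays of $D_0\cdots D_{n-1}D$. The true replay of $\rho_{\le n}$ follows $\tau_{D_n}$.*
3. *If $\rho$ is infinite and the plan is defined at $\mathbf D(\rho)$, the true replay of $\rho$ follows $\tau_{\mathbf D(\rho)}$.*

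*The valuations are computable from these choices and the history, provided that $N$ is decidable and automata for the sets $L_{u,a}$ are computable.*

The strategies in item 2 are chosen afresh in every round, and govern sentences written arbitrarily long ago.

**Corollary 12.** *The coherent words are exactly the words of runs.*

*Proof.* Given a coherent word, let both players steer. Suppose that the diagram of $W^0$ in round $n$ is the prescribed one. By item 1 they obtain $D_n$.

If there is a next letter, let $p$ be as in Definition 9. Some replay of $D_0\cdots D_n$ from $c_n$ ends in $p$: construct it backwards, using $A_m|_{W^0}=\mathrm{sh}(A_{m-1})$. Both players choose strategies that follow this replay. By item 2 and (1), round $n+1$ also begins with the prescribed diagram. ∎

### 3.4 The Algebra of Sentences

**Theorem 13.** *There is exactly one correct set $N$ whose LTA is atomless. Membership in it is decidable in doubly exponential time.*

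From now on GT has this semantics. The definitions give the following at once.

**Corollary 14.** *For every sentence $\phi$, the constraint $\{\phi\}=1$ holds iff $\phi$ is valid. At every time $n\geq1$, $T_1(\{\phi\})$ holds iff $\rho_{\le n-1}\models\phi$, and the following constraints hold:*

$$\forall z.\,T_1(z')\leftrightarrow\neg T_1(z),\qquad\forall z,w.\,T_1(z\cap w)\leftrightarrow T_1(z)\wedge T_1(w),\qquad\forall z.\,z=1\rightarrow T_1(z).$$

## 4 Specifications That Obey Their Data

### 4.1 Truth in the Whole Run

**Definition 15.** A *specification* is formed like a sentence, except that atoms $H(t)$ are also allowed in constraints, outside braces. In an infinite run $\rho$, the atom $H(t)$ holds at time $n$ iff $\rho$ satisfies the value of $t$ at time $n$. Streams and variables still range over sentences. A specification is *realizable* if the system has a strategy all of whose infinite runs satisfy it.

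By the argument of Remark 6, $H$ cannot be admitted into the sentences themselves.

**Remark 16.** Let $x$ be an input and $u$ an output.

- Consider the rule "copy $x$ to $u$ if it is consistent with $\sigma$, and write $\top$ otherwise", for a satisfiable safety sentence $\sigma$. It is realizable on its own, but not together with $\mathsf GH(u[0])$. By (A2) the environment can send $\neg\mathrm{on}(q)$ at time $0$, for a suitable input $q$, and turn $q$ on. So a consistency test does not make obedience possible.
- The sentence $\mathsf G(\mathrm{on}(u)\leftrightarrow\mathsf X\,\mathrm{on}(x))$ is unrealizable, but $\mathsf G(H(u[0])\leftrightarrow\mathsf X\,\mathrm{on}(x))$ is realizable. In round $n$ the system writes $\mathsf X^{n+1}\mathrm{on}(x)$.

### 4.2 Decision Methods and Execution

Fix a specification $\Phi$ and a vocabulary covering it. For an infinite run, $\mathcal U(\rho)$ differs from the ultrafilters of all finite prefixes. So by Corollary 3, a constraint at time $n$ can be evaluated on $D_n$ with one more marked point for $H$, namely the move $a_n$ of the true replay.

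In this way $\Phi$ can be evaluated on any replay of an infinite coherent word. The system *wins* that replay if $\Phi$ is true, and otherwise the environment wins it. Thus

$$\rho\models\Phi\iff\text{the system wins the true replay of }\rho.\tag{2}$$

A player *owns* an infinite coherent word $\mathbf D$ if it has a winning strategy for replays of $\mathbf D$ from $c(\mathbf D)$. This start lies in $A_Q$ by Corollary 12.

**Lemma 17.** *Every infinite coherent word is owned by exactly one player. The words a player owns form an $\omega$-regular set, and that player has a regular plan that wins on all of them. All the automata involved are computable.*

**Definition 18.** The game $\mathcal G(\Phi)$ starts from $E_0$. Round $n$ proceeds as follows.

1. The environment extends $E_n$ to a diagram over $W^1$.
2. The system extends that to a diagram $D_n$ over $W$.
3. The system chooses a set $S\subseteq\{a\in A_n:a|_Q=c_n\}$ such that it can force replays of $D_0\cdots D_n$ from $c_n$ to end in $S$.
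4. The environment chooses $p\in S$, and $E_{n+1}=\mathrm{sh}(D_n,p)$.

The winner is the owner of $D_0D_1\cdots$.

The words played are coherent, so $c_n\in A_Q$ by Corollary 12. Hence a legal $S$ exists, and every legal $S$ is nonempty.

**Theorem 19.** *One of the players has a winning strategy in $\mathcal G(\Phi)$, and it is decidable which. If it is the system, then $\Phi$ is realized by a computable strategy. If it is the environment, then the environment has a computable strategy all of whose infinite runs falsify $\Phi$. In particular, realizability of specifications is decidable.*

Before installing an update, a running program needs to know whether it can still meet all its obligations, including those created by future updates. This too is decidable.

**Corollary 20.** *Given $\Phi$ and a finite run $\eta$, it is decidable whether the system can ensure $\Phi$ when play continues from $\eta$. If it can, a strategy is computable.*

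*Proof.* Choose a vocabulary in which $Q$ contains the finitely many sentences occurring as values in $\eta$. Start $\mathcal G(\Phi)$ after $\mathbf D(\eta)$, at the diagram given by (1). In the rounds of $\eta$, every name has the value of a member of $Q$, so a replay has only one legal move at each turn. No steering is needed in these rounds, and the proof of Theorem 19 applies to the remaining ones. ∎

### 4.3 Complexity

**Theorem 21.** *Realizability of GT sentences is 3EXPTIME-complete. Hardness holds already for safety sentences without quotations and with all indices at most $2$.*

**Remark 22.** If neither $T_j$ nor $H$ occurs, the marked points and steps 3 and 4 have no effect on $\mathcal G(\Phi)$. The remaining arena is doubly exponential, and realizability is in 2EXPTIME. By the time hierarchy theorem, no polynomial-time translation removes the truth predicate while preserving realizability.

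## 5 Conclusion

Treating sentences as elements of a Boolean algebra is compatible with using their meaning. A decidable language can evaluate all its own sentences on the past, and one can decide whether a program can obey the sentences it will accept.

Three questions remain. We have not determined the exact complexity of realizability with $H$. Our strategies use a growing number of auxiliary streams, and we do not know what happens if that number is bounded. Finally, Corollary 20 is an algorithm outside the language, and we do not know whether the language can also contain its own realizability predicate.

## References

1. M. Abadi, L. Lamport. The existence of refinement mappings. *Theoret. Comput. Sci.* 82, 1991.
2. O. Asor. Guarded Successor: A Novel Temporal Logic. arXiv:2407.06214, 2024.
3. P. C. Attie. Synthesis of large dynamic concurrent programs from dynamic specifications. arXiv:0801.1687, 2008.
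4. A. Bhaskar, M. Praveen. Realizability problem for constraint LTL. *TIME*, 2022.
5. A. Blass, Y. Gurevich. One useful logic that defines its own truth. arXiv:0811.0964, 2008.
6. J. R. Büchi. On a decision method in restricted second order arithmetic. *Logic, Methodology and Philosophy of Science*, 1962.
7. J. R. Büchi, L. H. Landweber. Solving sequential conditions by finite-state strategies. *Trans. AMS* 138, 1969.
8. A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *J. ACM* 28, 1981.
9. S. Coumes, P.-H. Paris, F. Schwarzentruber, F. Suchanek. Qiana: A first-order formalism to quantify over contexts and formulas with temporality. arXiv:2604.01952, 2026.
10. G. De Giacomo, M. Y. Vardi. Linear temporal logic and linear dynamic logic on finite traces. *IJCAI*, 2013.
11. B. Finkbeiner, F. Klein, N. Metzger. Live synthesis. arXiv:2107.01136, 2021.
12. E. Grädel, W. Thomas, T. Wilke (eds.). *Automata, Logics, and Infinite Games.* LNCS 2500, 2002.
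13. A. Gupta. Truth and paradox. *J. Philos. Logic* 11, 1982.
14. H. Herzberger. Notes on naive semantics. *J. Philos. Logic* 11, 1982.
15. S. Lifsches, S. Shelah. Uniformization and Skolem functions in the class of trees. *J. Symbolic Logic* 63, 1998.
16. H. Nakano. A modality for recursion. *LICS*, 2000.
17. N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *LICS*, 2006.
18. A. N. Prior. On a family of paradoxes. *Notre Dame J. Formal Logic* 2, 1961.
19. D. Siefkes. The recursive sets in certain monadic second order fragments of arithmetic. *Arch. Math. Logik* 17, 1975.
20. S. Winter, M. Zimmermann. Prophecies all the way: Game-based model-checking for HyperQPTL beyond $\forall^*\exists^*$. arXiv:2504.08575, 2025.

## Appendix: Proofs

We use the following published facts.

- **(F1)** An LTL formula of length $n$ translates into a deterministic automaton on finite words, and into a deterministic parity automaton on infinite words, with $2^{2^{O(n)}}$ states and $2^{O(n)}$ priorities [10, 17].
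- **(F2)** Monadic second-order logic (MSO) on $\omega$-words is decidable and translates effectively into deterministic parity automata [6, 12]. Every MSO-definable relation between $\omega$-words contains an MSO-definable function with the same domain [19, 15]. Such a function can be found by search, since MSO is decidable.
- **(F3)** Parity games on countable arenas are positionally determined. A finite one with $v$ vertices and $d$ priorities is solvable in time $v^{O(d)}$ [12]. In an $\omega$-regular game on a finite arena, the winner and a finite-state winning strategy are computable [7].

A parity automaton accepts if the least priority seen infinitely often is even.

### Proof of Theorem 11

The player divides its streams outside $\Sigma$ into two infinite sets, *triggers* and *switches*. It turns one on by writing $\top$, and otherwise writes $\bot$.

**The sentences.** Consider its move in round $n$. Let $b$ be the tuple of values of the names already assigned, and let $\tilde A$ be the set of assignments of the chosen extension. By Lemma 2, some tuple $w$ of sentences extends $b$ and has the chosen diagram. By (A2) there is a trigger $q$ such that, with $e=\mathsf X^n\mathrm{on}(q)$,

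$$w^a\wedge\neg e\notin N\quad\text{for all }a\in\tilde A.\tag{3}$$

The player turns $q$ on in this round. We will alter $w$ only inside $e$.

The diagrams so far determine the finitely many replay positions $u$, from all starts, at which this player moves in round $n$. They also determine the legal moves there. Let $\hat u$ be the conjunction of the minterms, of the sentences already written and those of $Q$, that $u$ records. The sentences $\hat u$ are pairwise disjoint. A run continuing the present history satisfies $\hat u$ iff its true replay passes through $u$.

For each diagram $D$ over $W$ there is a constraint $\delta_D$ that holds at time $m$ iff $D_m=D$. It lists the zero and nonzero minterms, applies $T_j$ to the minterm of the $j$th marked point, and asserts $\neg T_j(1)$ for the remaining $j\le k$.

For each $u$ and each legal move $a$ at $u$, reserve new switches: a switch $q_{u,a,D}$ for each diagram $D$, and a switch $r_{u,a,i}$ for each priority $i$ of a deterministic parity automaton for $L_{u,a}$. Put

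$$
\begin{aligned}
\theta_{u,a}={}&\bigvee_D\mathsf F\big(\neg\mathsf X\top\wedge\delta_D\wedge\mathrm{on}(q_{u,a,D})\big)\\
&\vee\Big(\mathsf{GX}\top\wedge\bigvee_{i\text{ even}}\big(\mathsf{GF}\,\mathrm{on}(r_{u,a,i})\wedge\bigwedge_{j<i}\neg\mathsf{GF}\,\mathrm{on}(r_{u,a,j})\big)\Big).
\end{aligned}
$$

The first line can hold only in finite runs, and the second only in infinite ones. For $a\in\tilde A$ put

$$g_a=e\wedge\bigvee_{u}\Big(\hat u\wedge\theta_{u,a}\wedge\bigwedge_{\bar a\ne a}\neg\theta_{u,\bar a}\Big),\qquad g=\bigvee_{a\in\tilde A}g_a.$$

Here $u$ ranges over the positions where $a$ is legal, and $\bar a$ over the legal moves at $u$. For each new name $v$ the player writes

$$y_v=(w_v\wedge\neg g)\vee\bigvee_{a\in\tilde A,\ a(v)=1}g_a.$$

Let $y$ be $b$ together with these sentences.

**Item 1.** The $g_a$ are pairwise disjoint, and $g_a$ lies below the minterm of $b$ that $a$ extends. So in $\mathcal B$,

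$$y^a=(w^a\wedge\neg g)\vee g_a\quad\text{for }a\in\tilde A,\qquad y^a=0\quad\text{otherwise}.$$

Since $g\le e$, (3) shows that the former minterms are nonzero. No run of length at most $n$ satisfies $e$, so $y$ and $w$ have the same marked points. Thus $y$ has the chosen diagram.

**Items 2 and 3.** In every round $m\ge n$, the player turns $q_{u,a,D}$ on iff the strategy $\tau_D$ chosen in round $m$ plays $a$ at $u$. In every round $m>n$, it turns $r_{u,a,i}$ on iff the automaton for $L_{u,a}$ reaches priority $i$ on $D_0\cdots D_{m-1}$. These rules use only information the player has, and turn on finitely many streams in each round.

It follows that $\rho_{\le m}\models\theta_{u,a}$ iff the strategy $\tau_{D_m}$ of round $m$ plays $a$ at $u$. Likewise, an infinite $\rho$ satisfies $\theta_{u,a}$ iff $\mathbf D(\rho)\in L_{u,a}$. All these runs satisfy $e$. Suppose that the true replay of one of them reaches $u$, and that the relevant strategy plays $a$ there. Then this run satisfies $g_a$, and hence $y^a$. So the next move of its true replay is $a$.

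**Effectiveness.** If $N$ is decidable, so is satisfaction in finite runs, by induction on their length and Corollary 3. Diagrams of tuples of sentences are then computable, and $w$ and $q$ can be found by search. ∎

### Proof of Theorem 13

**Uniqueness and decidability.** Let $N$ be correct with an atomless LTA, and hence admissible. Given $\phi$, choose a vocabulary covering it in which $Q$ is the set of sentences quoted in $\phi$. By Corollary 12, $\phi\notin N$ iff some coherent word satisfies $\phi$.

This condition depends on $N$ only through $A_Q$. If $Q$ is empty, $A_Q$ consists of the empty assignment. Otherwise the minterms of $Q$ have smaller quotation depth than $\phi$. So $N$ is determined, by induction on depth.

Given $A_Q$, coherence is checked by an automaton that stores the last letter and computes $c_n$ using (F1). Its size is doubly exponential. Intersect it with the automata for $\phi$ on finite and on infinite words, and test for emptiness.

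To compute $A_Q$, let $Q(d)$ consist of the members of $Q$ of depth less than $d$. Obtain $A_{Q(d+1)}$ from $A_{Q(d)}$ by applying this test to each minterm of $Q(d+1)$. There are exponentially many tests in all, each on a sentence of polynomial length. The total time is doubly exponential.

**A candidate for $N$.** Enumerate all sentences as $\psi_1,\psi_2,\dots$ so that each comes after those it quotes. Put $Q_i=\{\psi_1,\dots,\psi_i\}$. A sentence has *level $i$* if it quotes only members of $Q_i$. Thus all members of $Q_{i+1}$ have level $i$.

We define sets $C_i\subseteq2^{Q_i}$ recursively, with $C_0$ consisting of the empty assignment. An *$i$-sketch* of length $\lambda$, where $1\le\lambda\le\omega$, consists of:

- a set $\Omega$ and a surjection $h:\Omega\to C_i$;
- a set $S_{s,n}\subseteq\Omega$ for each stream $s$ and each $n<\lambda$;
- a point $x_n\in\Omega$ for each $n$ with $n+1<\lambda$.

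Interpret $\psi\in Q_i$ by $\{x:h(x)(\psi)=1\}$. At time $n$, interpret $s[j]$ by $S_{s,n-j}$, or by $\emptyset$ if $n<j$. Take as ultrafilters the principal ones at $x_{n-1},x_{n-2},\dots$. For each vocabulary with $Q\subseteq Q_i$, this gives a word of diagrams in the BA of subsets of $\Omega$. Sentences of level $i$ are evaluated *on these diagrams*. By Corollary 3 the choice of vocabulary does not matter.

We require of a sketch that $h(x_n)$ list the truth values of $Q_i$ on the letters up to time $n$. Truncating a sketch then gives a sketch. Let $C_{i+1}$ be the set of truth assignments to $Q_{i+1}$ given by $i$-sketches.

*Claim. For every $i$ we have $C_{i+1}|_{Q_i}=C_i$. Moreover, $i$-sketches and $(i+1)$-sketches give the same words over vocabularies with $Q\subseteq Q_i$.*

We use induction. For $i=0$ the first statement says that $0$-sketches exist, which is clear. For $i>0$, the set $C_{i+1}|_{Q_i}$ consists of the assignments to $Q_i$ given by $i$-sketches. Members of $Q_i$ have level $i-1$. So by the induction hypothesis these are the assignments given by $(i-1)$-sketches, which form $C_i$.

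For the second statement, an $(i+1)$-sketch becomes an $i$-sketch when the values of $h$ are restricted to $Q_i$. Conversely, given an $i$-sketch, put

$$\Omega^+=\{(x,v)\in\Omega\times C_{i+1}:v|_{Q_i}=h(x)\}.$$

Both projections are onto. Pull the sets $S_{s,n}$ back along the first, and use the second as the new $h$. Replace $x_n$ by $(x_n,v_n)$, where $v_n\in C_{i+1}$ is the assignment given by the sketch truncated after time $n$. Diagrams over vocabularies with $Q\subseteq Q_i$ are unchanged. Since members of $Q_{i+1}$ have level $i$, the result is an $(i+1)$-sketch. This proves the claim.

Put a sentence of level $i$ in $N$ iff no $i$-sketch satisfies it. By the claim, this does not depend on $i$.

**(A1) and (A2).** Let $\Omega^*$ be the set of truth assignments $v$ to all sentences such that $v|_{Q_i}\in C_i$ for every $i$. By the claim, each member of each $C_i$ extends to a member of $\Omega^*$. Every $v\in\Omega^*$ respects $\bot,\wedge,\neg$, because its finite restrictions come from sketches. Hence

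$$\phi\mapsto\|\phi\|=\{v\in\Omega^*:v(\phi)=1\}$$

maps the sentences onto a field of sets $\mathcal B$, and $\|\phi\|=\emptyset$ iff $\phi\in N$. Also $A_{Q_i}=C_i$.

Suppose that an $i$-sketch satisfies $\phi$, and that $q$ occurs neither in $\phi$ nor in $Q_i$. Then the sets $S_{q,n}$ can be changed freely. So neither $\phi\wedge\mathrm{on}(q)$ nor any $\phi\wedge\neg\mathsf X^n\mathrm{on}(q)$ is in $N$. This gives (A2), and the case $n=0$ shows that $\mathcal B$ is atomless.

**(A3).** We use induction on the length $\lambda\le\omega$ of a run $\rho$. Its proper prefixes satisfy no member of $N$, so they determine distinct ultrafilters of $\mathcal B$. By Corollary 3, satisfaction in $\rho$ and its prefixes agrees with evaluation on their diagrams.

For $n+1<\lambda$, let $v_n$ be the truth assignment of $\rho_{\le n}$. The minterm of $Q_i$ that is true under $v_n$ is outside $N$, so $v_n|_{Q_i}\in C_i$. Thus $v_n\in\Omega^*$.

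Now fix $i$. Take $\Omega=\Omega^*$, let $h$ be restriction to $Q_i$, and put $S_{s,n}=\|\rho_n(s)\|$ and $x_n=v_n$. These data have the same diagrams as $\rho$. They therefore form an $i$-sketch that satisfies the same sentences of level $i$ as $\rho$. So $\rho$ satisfies no member of $N$.

**Correctness.** We now know that $N$ is admissible. Let $\phi\notin N$, and take an $i$-sketch satisfying it. Its word over a vocabulary covering $\phi$, with $Q=Q_i$, is coherent: in Definition 9, let $p$ record which names contain $x_n$ at time $n$. By Corollary 12 this is the word of a run, and that run satisfies $\phi$. Together with (A3), this shows that $N$ is correct, with LTA isomorphic to $\mathcal B$. ∎

### Proof of Lemma 17

Take a deterministic parity automaton for $\Phi$ that reads the pairs $(D_n,a_n)$. For a fixed $\mathbf D$, its product with the replay game is a parity game. A vertex consists of a round number, an assignment to $W^0$ or $W^1$, the player to move, and a state. By (F3), exactly one player wins from $c(\mathbf D)$, and it wins positionally.

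A positional strategy is an $\omega$-word over a fixed finite alphabet, whose $n$th letter lists the choices in round $n$. Consider the relation "$\mathbf D$ is coherent, and $\tau$ is a positional strategy of the given player that wins from $c(\mathbf D)$". It is MSO-definable, since coherence and the value of $c(\mathbf D)$ are $\omega$-regular, and one can quantify over plays.

The domain of this relation is the set of words that the player owns. By (F2) it contains a definable function $\mathbf D\mapsto\tau_{\mathbf D}$ with the same domain. For fixed $u$ and $a$, the condition $\tau_{\mathbf D}(u)=a$ depends on finitely many letters of $\mathbf D$ and $\tau_{\mathbf D}$. So $L_{u,a}$ is MSO-definable, effectively in $u$ and $a$. ∎

### Proof of Theorem 19

**The arena is finite.** For $S\subseteq A_n$, let $K_n(S)$ be the set of $c\in A_Q$ from which the system can force replays of $D_0\cdots D_n$ to end in $S$. Let $\mathrm{pre}_n(S)$ consist of those $a^0\in A_n|_{W^0}$ such that every extension of $a^0$ in $A_n|_{W^1}$ has an extension in $S$. Then

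$$K_0(S)=\mathrm{pre}_0(S)|_Q,\qquad K_n(S)=K_{n-1}\big(\{a\in A_{n-1}:\mathrm{sh}(a)\in\mathrm{pre}_n(S)\}\big).$$

This is the usual determinization of an alternating automaton [8]. The maps $K_n$ range over a finite set, and $c_n$ is computed by a finite automaton. They determine the legal sets in step 3. So $\mathcal G(\Phi)$ has a computable finite arena. Its winning condition is $\omega$-regular by Lemma 17, and (F3) gives the winner and a finite-state winning strategy.

The winner now plays with actual sentences. It steers by Theorem 11, with the plan of Lemma 17. It maintains a play of $\mathcal G(\Phi)$ that follows its winning strategy and has the same diagrams as the actual run.

**If the system wins.** The actual inputs of round $n$ determine an extension of $E_n$, which it takes as the environment's move. Its strategy answers with $D_n$ and $S$. It writes sentences with diagram $D_n$, choosing a replay strategy that forces $S$ from $c_n$. The true replay of $\rho_{\le n}$ then ends in some $p\in S$, which it takes as the environment's move in step 4. By (1), the two plays agree on $E_{n+1}$.

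**If the environment wins.** It realizes the extension that its strategy prescribes. For each possible answer $D=(A;\dots)$ in step 2, put $c=c(D_0\cdots D_{n-1}D)$. Let $R_D$ be the set of points that its strategy would choose in response to the legal sets $S$.

The system cannot force replays of $D_0\cdots D_{n-1}D$ from $c$ to end outside $R_D$. Otherwise $\{a\in A:a|_Q=c\}\setminus R_D$ would be legal, and the response to it would lie both inside and outside $R_D$. Finite games are determined, so the environment has a strategy $\tau_D$ forcing these replays into $R_D$. It steers with these strategies.

After the system's actual move, the true replay of $\rho_{\le n}$ ends in some $p\in R_{D_n}$. The environment records $D_n$, a legal $S$ to which its response is $p$, and then $p$. Again the two plays agree on $E_{n+1}$.

In both cases the winner owns $\mathbf D(\rho)$. By item 3 of Theorem 11 it wins the true replay of $\rho$. By (2), $\Phi$ has the required truth value. The strategies are computable by Theorems 11 and 13. ∎

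### Proof of Theorem 21

**Upper bound.** Take the least vocabulary covering $\Phi$, so that $|W|$ is polynomial. Compute $A_Q$ by Theorem 13. There are doubly exponentially many diagrams, sets $S$, and states for computing $c_n$. There are triply exponentially many maps $K_n$.

Without $H$, the system owns $\mathbf D$ iff $\mathbf D\models\Phi$. By (F1) we obtain a parity game of triply exponential size with exponentially many priorities. By (F3) it is solvable in triply exponential time.

**Lower bound.** Alternating doubly exponential space equals 3EXPTIME [8], so the following problem is 3EXPTIME-hard. We are given $m$ in unary, and an alternating machine that starts at cell $0$ of a binary tape filled with zeros and stays within $2^{2^m}$ cells. Each state and scanned bit have two transitions, possibly equal. A transition specifies a new state, whether to flip the bit, and a head move in $\{-1,0,1\}$. The question is whether the existential player can avoid the rejecting state forever.

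*Addresses.* A *bit variable* is a variable restricted by $\beta=0\vee\beta=1$. For a tuple $t$ of terms and a tuple $\beta$ of bit variables, the minterm $t^\beta$ is the term $\bigcap_i(t_i+\beta_i)'$, where $+$ is symmetric difference.

An address is a function $h:\{0,1\}^m\to\{0,1\}$, read as a binary numeral. Outputs $g_0$ and $g=(g_1,\dots,g_m)$ represent the address $h_n$ at time $n$ by

$$h_n(i)=1\iff g_0[0]\cap g[0]^i\ne0.$$

Quantifying over tuples $i$ of bit variables, constraints of polynomial length express $h_n=0$, $h_n=h_{n-1}$ and $h_n=h_{n-1}\pm1$. For example, an increment changes some digit from $0$ to $1$, changes all lower digits from $1$ to $0$, and keeps the higher ones.

*The machine.* Further streams are read as bits through $\mathrm{on}$. In round $n$ the system declares the state, the scanned bit $v_n$ and the flip bit $f_n$. Each player supplies a choice bit, and the transition is selected by the system's bit in existential states and by the environment's bit in universal ones. We require the correct initial state and address, correct transitions given the $v_n$, and no rejecting state.

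It remains to enforce that $v_n$ is the real content of the cell, that is,

$$v_n=\bigoplus\{f_t:t<n,\ h_t=h_n\}.\tag{4}$$

*The referee.* The replay checks (4). Introduce inputs $e$ and $i=(i_1,\dots,i_m)$, and outputs $o$ and $j=(j_1,\dots,j_m)$. We use the same letters for their truth values in round $t$ of a replay.

Suppose that an address $h$ is being queried. By $e=1$ the environment claims that $h_t=h$. By $e=0$ it claims that $h_t(i)\ne h(i)$. By $o=1$ the system objects.

A referee has states $\mathrm{open}(b)$ and $\mathrm{bet}(i,d)$, for bits $b,d$ and $i\in\{0,1\}^m$. A bet state never changes. In round $t$, the state $\mathrm{open}(b)$ becomes

$$
\begin{cases}
\mathrm{open}(b\oplus(e\wedge f_t))&\text{if }o=0,\\
\mathrm{bet}(j,\,1-h_t(j))&\text{if }o=1,\ e=1,\\
\mathrm{bet}(i,\,h_t(i))&\text{if }o=1,\ e=0.
\end{cases}
$$

A state *confirms* $(h,v)$ if it is $\mathrm{open}(v)$ or has the form $\mathrm{bet}(i,h(i))$.

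Encode the states by a tuple $r$ of $m+2$ outputs, with the index bits ignored in open states and with $\mathrm{open}(0)$ encoded by zeros. We add two requirements.

- In every round, each minterm of $r[1],e[0],i[0],o[0],j[0],r[0]$ that violates the referee's transition is zero. Every replay then carries out the referee's computation from $\mathrm{open}(0)$.
- At each time $n+1$, the state whose bits are given by $T_1(r[2])$ confirms $(h_n,v_n)$. In $\mathcal G(\Phi)$ this state is the $r[1]$-part of the point $p$ of round $n$. It is the referee's state after the replay rounds $t<n$.

With bit variables, both constraints have polynomial length. The conjunction $\Phi$ of all requirements is a safety sentence without quotations and with indices at most $2$.

*Correctness of the referee.* Suppose that (4) holds, and that the system may choose $o,j$ freely in replays. It objects exactly at the first false claim about $h_n$. If that claim has $e=1$, it chooses $j$ with $h_t(j)\ne h_n(j)$. In either case the resulting bet confirms. If no claim is false, the referee ends in $\mathrm{open}(v_n)$. So the system can force confirmation.

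Suppose that (4) fails, and that the environment may choose $e,i$ freely. It makes only true claims. Any objection then produces a bet that does not confirm. Without an objection, the referee ends in $\mathrm{open}(1-v_n)$. So the environment can prevent confirmation.

*Correctness of the reduction.* Suppose that the existential player can avoid rejection. In $\mathcal G(\Phi)$ the system follows that strategy and declares the real bits. It extends each assignment by all values of $o,j,g$. It sets $g_0=h_n(g)$, gives the declared bits constant values, and determines $r[0]$ by the referee's transition. In step 3 it chooses the set of confirming points, which is legal by the above. All requirements hold, so the system wins.

Suppose instead that the universal player can force rejection. The environment follows that strategy, giving its choice bit a constant value and extending each assignment by all values of $e,i$. If the system respects the other requirements and always satisfies (4), the rejecting state is reached. Otherwise, unless the system has already broken a requirement, at the first violation of (4) every legal $S$ contains a point that does not confirm. The environment chooses it, and $\Phi$ fails at the next step.

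By Theorem 19, $\Phi$ is realizable iff the existential player can avoid rejection. ∎
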